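# Supervisory Control under Partial Observation: Polylogarithmic Quantum Memory Can Replace Polynomial Classical Memory without Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor that observes only some events of an $n$-state discrete event system (DES) may need exponentially many states. We show that on some plants quantum memory avoids this growth without ever causing a wrong decision. For infinitely many $n$, we give an $n$-state plant over six events that is controlled exactly, for unlimited time, with $O(\log n)$ noiseless qubits and $O(\log^5 n)$ classical bits. Every probabilistic supervisor with at most $n^{1/50}$ bits gets its first decision wrong with probability at least $1/2-o(1)$ on a suitable random run. The proof turns the ability to exclude one candidate among many into the ability to decide between two. Our supervisor measures its register repeatedly. In contrast, when the legal behavior can always return to its initial state, measure-once supervisors save at most a factor $n$ in classical states, whatever their quantum dimension.

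## 1 Introduction

In the supervisory control theory of Ramadge and Wonham [1, 2], a plant generates events, and a supervisor disables some of them so that exactly the legal strings remain. Suppose the legal behavior is given by a subautomaton of an $n$-state plant. Under full observation, $n$ supervisor states suffice. Under partial observation [3], the usual supervisor tracks a set of possible plant states and may have $2^n$ states. Tsitsiklis [4] showed that exponential growth cannot be avoided in general.

Quantum finite automata (QFA) can be much smaller than classical automata [5]. Two hybrid models concern us. In *one-way QFA together with classical states* (1QFAC) [6], the register is measured only at the end. In *one-way finite automata with quantum and classical states* (1QCFA) [7], it may be measured along the way.

Qiu [8] introduced quantum DES in order to bring this succinctness to supervisory control. He modeled plants and specifications by 1QFAC, proved controllability theorems, and exhibited prefix-closed languages with small quantum descriptions. His supervisors are functions of the entire history, and he left partial observation for later study. The following question therefore remains.

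*Can a quantum device in the feedback loop avoid the exponential cost of partial observation, while enforcing the specification exactly?*

Known separations do not answer it. Exact quantum automata save no states on ordinary language recognition [9]. They can save states on promise problems, but in [10, 11] the classical cost is no larger than the system that generates the inputs. Exponential separations are known for automata [12, 13], communication [14, 15] and streaming [16, 17, 18]. These results do not require the admissible inputs to come from a small automaton. In supervisory control they must, since the plant generates them. This restriction is serious. We show that, for a small plant with a small exact quantum supervisor, the one-way communication problem at every single point of the run is classically easy.

We answer the question affirmatively. Theorem 1 gives plants on which an exact quantum supervisor uses polylogarithmic memory, whereas classical supervisors need $n^{\Omega(1)}$ bits even with bounded error. To our knowledge, this is the first such separation measured against the number of plant states. The exact supervisor has quasi-polynomially many states. For a second family, Theorem 2 gives a supervisor smaller than the plant that is always safe but blocks with a very small probability. The plants are designed for the separation, the first family uses tables obtained by a probabilistic argument, and we have not optimized the exponents.

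Our starting point is the hidden matching measurement of Bar-Yossef, Jayram and Kerenidis [19]. It lets the supervisor name, with certainty, one value that a hidden variable does *not* have. The variable has many values, so this is very little information. The new step is a recursion that shrinks the range of the variable until only two values remain. At each level, the exclusions from the level below either give an exclusion directly or predict where a long table is about to be queried.

Several ingredients have precedents. Exclusion tasks were studied in [20, 21], and Sivakumar [22] used codes to turn exclusions into short candidate lists. The chained index problem [23] also plants related bits in successive tables. As in Sundaresan's analysis of it [24], our lower bound adds up information rather than statistical distances.

Section 2 recalls the automata we use, and Section 3 defines the control problem. Section 4 proves the separations. Section 5 gives classical simulations that show which resources are necessary. Section 6 concludes.

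## 2 One-way Automata with Quantum Memory

### 2.1 Some notation

We write $\log$ for the binary logarithm and $\oplus$ for bitwise addition modulo 2. Relative entropy $D(\mu\|\nu)$ and mutual information $I$ are measured in nats, and $\Delta(\mu,\nu)$ is total variation distance. We use the chain rule, the data processing inequality, and Pinsker's inequality $\Delta\le\sqrt{D/2}$; see [25].

**Fact 1.** If $U$ is a unitary matrix and $O$ is a closed set of unit vectors with $UO\subseteq O$, then $UO=O$.

Indeed, positive powers of $U$ come arbitrarily close to the identity [26]. So $U^{-1}$ is a limit of nonnegative powers of $U$, and it also maps $O$ into $O$.

### 2.2 Definitions of the automata

A 1QCFA has a finite set $S$ of classical states, a register $\mathbb C^d$, and an initial pair $(s_0,\psi_0)$. For each $s\in S$ and each letter $\sigma$, it has finitely many matrices $E_{s,\sigma,m}$ with
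$$\sum_m E_{s,\sigma,m}^\dagger E_{s,\sigma,m}=I .$$
On reading $\sigma$ in $(s,\psi)$, it obtains outcome $m$ with probability $\|E_{s,\sigma,m}\psi\|^2$. The register becomes the normalization of $E_{s,\sigma,m}\psi$, and the classical state becomes $\eta(s,\sigma,m)$. Its memory consists of $\lceil\log|S|\rceil$ bits and $\lceil\log d\rceil$ qubits. As usual in state complexity, the fixed transition rules are not counted.

The case $d=1$ is a probabilistic automaton. If every step has a single outcome, its matrix is a unitary $U_{s,\sigma}$, and we obtain the dynamics of a 1QFAC. Both restrictions together give a deterministic automaton.

## 3 Quantum Supervisors for Partially Observed DES

A *plant* is a deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function. Its events are divided into controllable and uncontrollable ones, and also into observable and unobservable ones. The projection $P$ erases the unobservable events.

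A *control problem* $(G,H)$ consists of a plant and an accessible subautomaton $H$ with the same initial state. The prefix-closed language $K$ generated by $H$ is the specification. We call $H$ *recurrent* if $q_0$ is reachable in $H$ from every state of $H$.

Let $q$ be a state of $H$. An event is *required* at $q$ if it is defined there in $H$. It is *forbidden* at $q$ if it is defined there in $G$ but not in $H$. A *control pattern* is a set of enabled events that includes all uncontrollable events. It is *correct at $q$* if it contains every required event and no forbidden one.

**Definition 1.** A *quantum supervisor* is a 1QCFA over the observable events, together with a control pattern $\pi(s)$ for each classical state $s$. It is *exact* if, for every $w\in K$, every state $s$ that has positive probability after $P(w)$ has a pattern correct at $\delta(q_0,w)$. Probabilistic and deterministic supervisors are the corresponding special cases.

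An exact supervisor produces the closed-loop language $K$ whatever its measurement outcomes are. It works with a single copy of its register, and the disturbance caused by each measurement is part of the model.

## 4 State Complexity of Quantum Supervisors

Our main result is the following.

**Theorem 1.** *For infinitely many $n$ there is a control problem $(G,H)$ with $n$ plant states, six events and recurrent $H$, for which the following hold.*

1. *There is an exact quantum supervisor with $O(\log n)$ qubits and $O(\log^5 n)$ classical bits.*
2. *There is a distribution on strings $w\in K$ of uncontrollable events such that every probabilistic supervisor with at most $2^{n^{1/50}}$ states has a correct pattern after $w$ with probability at most $\frac12+n^{-1/250}$.*

We first define the observed words and the plant, and then prove the two bounds.

### 4.1 A recursive family of languages

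Let $h\ge4$ be a power of two, and put
$$B=h^2,\qquad N=B^h,\qquad k=\log N,\qquad R=\lceil 8B\ln N\rceil .$$
Asymptotic notation refers to $h\to\infty$. Since $R=\Theta(h^3\log h)$, we have
$$R^h=N^{3/2+o(1)}. \tag{1}$$

For $0\le j\le h$, let $T_j=\{0,1\}^{1+j\log B}$. Its $2B^j$ elements are the *tokens* of level $j$, and $\beta(t)$ denotes the first bit of a token $t$. In particular, $T_0=\{0,1\}$ and $T_h=\{0,1\}\times\{0,1\}^k$. The $N^2$ elements of $\mathcal A=\{0,1\}^{2k}$ are called *addresses*.

We need tables that connect consecutive levels.

**Lemma 1.** *For every $j<h$ there are a set $\Gamma_j$ of size $\lceil 5RN^{2/B^j}\rceil$ and maps*
$$g_j:T_j\times\mathcal A\to\Gamma_j,\qquad f_{j,1},\dots,f_{j,R}:T_j\times\Gamma_j\to T_{j+1}$$
*with the following property. Write $\varphi_{j,i}(t,\alpha)=f_{j,i}(t,g_j(t,\alpha))$. Then, for all $r_1,\dots,r_R\in T_{j+1}$, fewer than $R$ addresses $\alpha$ satisfy*
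$$\varphi_{j,i}(t,\alpha)\ne r_i\quad\text{for all } t\in T_j \text{ and } 1\le i\le R. \tag{2}$$

**Proof.** Let $m=|T_j|=2B^j$. For a set $C$ of $R$ addresses, put
$$U_C=\{(t,g_j(t,\alpha)):t\in T_j,\ \alpha\in C\}.$$
There are at most $N^{2R}$ such sets $C$.

Choose $g_j$ uniformly at random, fix $C$, and reveal the $Rm$ values on $T_j\times C$ one at a time. Each value repeats an earlier value for the same $t$ with conditional probability at most $R/|\Gamma_j|$. If $|U_C|<Rm/2$, then at least $Rm/2$ repetitions occur. Since $|\Gamma_j|>4RN^{4/m}$, this has probability at most
$$2^{Rm}\left(\frac R{|\Gamma_j|}\right)^{Rm/2}=\left(\frac{4R}{|\Gamma_j|}\right)^{Rm/2}<N^{-2R}.$$
Hence we can fix $g_j$ so that $|U_C|\ge Rm/2$ for every $C$.

Next choose the maps $f_{j,i}$ uniformly and independently. Since $|T_{j+1}|=Bm\le2N$,
$$\Pr[f_{j,i}(U_C)\ne T_{j+1}]\le Bm\left(1-\frac1{Bm}\right)^{Rm/2}\le2Ne^{-R/(2B)}\le 2N^{-3}.$$
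The probability that, for some $C$, this happens for all $i$ is at most $N^{2R}(2N^{-3})^R<1$. So we can fix the maps so that every $C$ has an index $i$ with $f_{j,i}(U_C)=T_{j+1}$.

For this index, $r_i=\varphi_{j,i}(t,\alpha)$ for some $t\in T_j$ and $\alpha\in C$. Thus every set of $R$ addresses contains one that violates (2). ∎

Fix such tables. The observed words are built from two kinds of blocks.

- A *matching block* is a word $xx'yy'$ with $x,x'\in\{0,1\}^N$ and $y,y'\in\{0,1\}^k$. The bits of $x$ and $x'$ are indexed by $\{0,1\}^k$. The block is *valid* for $(b,v)\in T_h$ if $x_{y\oplus v}\oplus x'_{y'\oplus v}=b$.
- An *index block* is a word $z\alpha$ with $z\in\{0,1\}^{N^2}$ and $\alpha\in\mathcal A$. The bits of $z$ are indexed by $\mathcal A$. The block is *valid* for a token $t$ if $z_\alpha=\beta(t)$.

For a given token, exactly half of the blocks of the relevant kind are valid.

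**Example 1.** For $t\in T_h$, let $W_h(t)$ be the set of matching blocks valid for $t$. For $j<h$ and $t\in T_j$, let
$$W_j(t)=\{w_1\cdots w_R\,z\alpha:\ z_\alpha=\beta(t),\ \ w_i\in W_{j+1}(\varphi_{j,i}(t,\alpha))\text{ for all }i\}. \tag{3}$$

All words of level $j$ have the same length $\ell_j$. A word of level 0 is arranged along the complete $R$-ary tree of height $h$. Each leaf owns a matching block. Each inner node owns an index block, which comes after the blocks of its descendants. The tree has at most $2R^h$ nodes and every block has length at most $2N^2$, so
$$N^2\le\ell_0\le4R^hN^2. \tag{4}$$

### 4.2 The plant

The events are $0,1,u_0,u_1,c_0,c_1$. Only $u_0,u_1$ are unobservable, and only $c_0,c_1$ are controllable. We describe the plant as a program that makes guesses and emits bits. A guess among several options is implemented by a binary tree of $u_0$- and $u_1$-transitions, with one leaf for each option.

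The procedure $\mathrm{Gen}_h(b,v)$ guesses $y$, $y'$ and a bit $a$. It emits any $x$ with $x_{y\oplus v}=a$, then any $x'$ with $x'_{y'\oplus v}=a\oplus b$, and then $yy'$.

For $j<h$, the procedure $\mathrm{Gen}_j(t)$ has four steps.

1. Guess a *label* $\gamma$ in the range of $g_j(t,\cdot)$.
2. For $i=1,\dots,R$, call $\mathrm{Gen}_{j+1}(f_{j,i}(t,\gamma))$.
3. Guess an address $\alpha$ with $g_j(t,\alpha)=\gamma$.
4. Emit any $z$ with $z_\alpha=\beta(t)$, and then emit $\alpha$.

By induction, $\mathrm{Gen}_j(t)$ emits exactly the words of $W_j(t)$, and every partial execution can be completed. Freely chosen bits of $x$, $x'$ and $z$ are not stored. During the recursive calls the plant holds only the label and not the address, which keeps its size polynomial.

From $q_0$, the plant $G$ guesses a bit $b$, runs $\mathrm{Gen}_0(b)$, and arrives at a state $p_b$. There $c_b$ leads back to $q_0$, while $c_{1-b}$ leads to a failure state. Deleting the failure state gives $H$, which is recurrent. An incorrect pattern at $p_b$ either permits failure or blocks the plant.

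**Proposition 1.** *The number $n$ of states of $G$ satisfies $N^2\le n\le N^{9+o(1)}$.*

**Proof.** A configuration is described by $b$, the number of bits emitted, the labels of the calls in progress, and the data of the current block. These data are $\alpha$ or $(y,y',a)$, so they have at most $2N^2$ values. The position and the labels determine all current tokens. During a guess, a node of its binary tree takes the place of the item being guessed. Therefore
$$\ell_0\le n=O\Big(\ell_0N^2\prod_{j<h}|\Gamma_j|\Big).$$
By (1),
$$\prod_{j<h}|\Gamma_j|\le(6R)^hN^{2B/(B-1)}=N^{7/2+o(1)}.$$
Together with (4), this proves the proposition. ∎

### 4.3 An exact quantum supervisor

The next lemma holds for all input words, including those that the plant cannot emit.

**Lemma 2.** *For every $j\le h$ there is a one-way procedure $\mathrm{Ex}_j$ that reads any $w\in\{0,1\}^{\ell_j}$ and returns, with certainty, a token $t\in T_j$ such that $w\notin W_j(t)$. It uses $k+1$ qubits and $O(hRk)$ classical bits.*

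**Proof.** We use downward induction on $j$.

For $j=h$ we apply the hidden matching measurement [19]. Prepare the uniform superposition of the states $|a,i\rangle$, where $a\in\{0,1\}$ and $i\in\{0,1\}^k$. On reading $x_i$, multiply $|0,i\rangle$ by $(-1)^{x_i}$. On reading $x'_i$, multiply $|1,i\rangle$ by $(-1)^{x'_i}$. While reading $y$ and $y'$, apply the shifts $|0,i\rangle\mapsto|0,i\oplus y\rangle$ and $|1,i\rangle\mapsto|1,i\oplus y'\rangle$ one bit at a time. The register is now
$$\frac1{\sqrt{2N}}\sum_v\Big((-1)^{x_{y\oplus v}}|0,v\rangle+(-1)^{x'_{y'\oplus v}}|1,v\rangle\Big).$$
Apply a Hadamard gate to the first qubit and measure all qubits. The outcome $(a,v)$ has $v$ uniformly distributed and satisfies
$$a=x_{y\oplus v}\oplus x'_{y'\oplus v}. \tag{5}$$
Return $(1-a,v)$. The register can then be prepared again for the next call.

Now let $j<h$ and $w=w_1\cdots w_Rz\alpha$. Run $\mathrm{Ex}_{j+1}$ on each $w_i$ and store the result $r_i$. By induction,
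$$w_i\notin W_{j+1}(r_i)\quad\text{for all } i. \tag{6}$$
Call an address *live* if it satisfies (2) for these $r_1,\dots,r_R$. By Lemma 1, fewer than $R$ addresses are live. While reading $z$, store its bits at the live addresses. Then read $\alpha$.

- If $\alpha$ is live, then $z_\alpha$ has been stored. Return a token $t$ with $\beta(t)\ne z_\alpha$. By (3), $w\notin W_j(t)$.
- If $\alpha$ is not live, then $\varphi_{j,i}(t,\alpha)=r_i$ for some $t$ and $i$. Return this $t$. By (3) and (6), $w\notin W_j(t)$.

All leaves share one quantum register. Each of the at most $h$ inner calls in progress stores at most $R$ tokens of at most $k+1$ bits. We also store a position counter, fewer than $R$ table bits, and one address. Liveness is a function of the address and the stored tokens, so it is part of the transition rule. The total is $O(hRk)$ bits. ∎

**Proposition 2.** *The problem $(G,H)$ has an exact quantum supervisor with $\log N+1$ qubits and $O(\log^5N)$ classical bits.*

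**Proof.** The supervisor runs $\mathrm{Ex}_0$ on the observed bits. If the result is $t$, it enables $c_{1-t}$ and disables $c_t$. It restarts on observing a controllable event.

When the plant reaches $p_b$, the word observed in the current cycle lies in $W_0(b)$. Since $T_0=\{0,1\}$, Lemma 2 gives $t=1-b$ with certainty, so the pattern is correct. At the other states of $H$ no controllable event is defined, and every pattern is correct. Finally, $hRk=O(h^5\log^2h)=O(\log^5N)$. ∎

### 4.4 A lower bound for probabilistic supervisors

For $\theta\ge1$, a *$\theta$-program* is a deterministic one-way machine with at most $e^\theta$ states whose transition function may depend on the input position. We start with a standard estimate.

**Lemma 3.** *Let $z$ be a uniformly random bit string, and let $F=F(z)$ take at most $e^\theta$ values. Put $a_i=\mathbb E[(-1)^{z_i}\mid F]$. Then $\mathbb E\sum_ia_i^2\le2\theta$.*

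**Proof.** The bits of $z$ are independent, so $\theta\ge I(z;F)\ge\sum_iI(z_i;F)$. Pinsker's inequality gives $I(z_i;F)\ge\frac12\mathbb E a_i^2$. ∎

**Lemma 4.** *In the input of a $\theta$-program, select $M$ disjoint matching or index blocks, assign a token to each, and fix all other bits. Let $\nu$ be the law of the final state when the selected blocks are independent and uniform. Let $\mu$ be its law when they are independent and uniform among the blocks valid for their tokens. Then*
$$\Delta(\mu,\nu)\le\frac{\sqrt{2M}\,\theta}N .$$

**Proof.** Consider first one uniform block, entered in a fixed state. Let $\chi=1$ if the block is valid and $\chi=-1$ otherwise, so that $\mathbb E\chi=0$. Let $Y$ be any function of the block. Conditioning on validity multiplies the law of $Y$ by the density $1+\mathbb E[\chi\mid Y]$. Since $(1+u)\ln(1+u)\le u+u^2$, the relative entropy of the conditioned law with respect to the original one is at most
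$$\mathbb E\big[\mathbb E[\chi\mid Y]^2\big]. \tag{7}$$

For an index block, take $Y=(F,\alpha)$, where $F$ is the state after $z$. Then $\mathbb E[\chi\mid Y]=\pm a_\alpha$ in the notation of Lemma 3. The address is uniform and independent of $z$, so (7) is at most $2\theta/N^2$.

For a matching block, take $Y=(F,F',y,y')$, where $F$ is the state after $x$ and $F'$ is the state after $x'$. The state $F'$ is a function of $F$ and $x'$. Hence, given $(F,F')$, the strings $x$ and $x'$ are independent, and the law of $x$ depends only on $F$. Put
$$a_i=\mathbb E[(-1)^{x_i}\mid F],\qquad a'_i=\mathbb E[(-1)^{x'_i}\mid F,F'].$$
For the token $(b,v)$ we get $\mathbb E[\chi\mid Y]=(-1)^ba_{y\oplus v}\,a'_{y'\oplus v}$. Averaging over $y$ and $y'$, and applying Lemma 3 twice, shows that (7) equals
$$\frac1{N^2}\,\mathbb E\Big[\Big(\sum_ia_i^2\Big)\,\mathbb E\Big[\sum_i{a'_i}^2\,\Big|\,F\Big]\Big]\le\frac{4\theta^2}{N^2}.$$

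In both cases the state after the block is a function of $Y$. So, for every entering state, the two laws of the leaving state have relative entropy at most $4\theta^2/N^2$.

Under either input distribution, the states after the $M$ selected blocks form a Markov chain. The chain rule and data processing give $D(\mu\|\nu)\le4M\theta^2/N^2$. Pinsker's inequality completes the proof. ∎

We define a distribution $\mu_b$ on $W_0(b)$ by descending the tree. The root has token $b$. Each node chooses its block uniformly among those valid for its token. If a node of depth $j<h$ has token $t$ and chooses the address $\alpha$, then its $i$th child receives the token $\varphi_{j,i}(t,\alpha)$.

**Proposition 3.** *Let $b$ be a uniform bit, let $w$ have law $\mu_b$, and let $\theta\ge1$. A probabilistic automaton with at most $e^\theta$ states that reads $w$ guesses $b$ from its final state with probability at most*
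$$\frac12+\frac{2R^{h/2}\theta}N .$$

**Proof.** Sample the automaton's random choices in advance, independently for each position. This expresses it as a mixture of $\theta$-programs, so it suffices to treat one $\theta$-program.

For $0\le j\le h+1$, let $\mu_b^{(j)}$ choose the blocks of depth less than $j$ as $\mu_b$ does, and all remaining blocks uniformly and independently. Then $\mu_b^{(0)}$ is the uniform distribution and $\mu_b^{(h+1)}=\mu_b$.

Compare $\mu_b^{(j)}$ and $\mu_b^{(j+1)}$. The blocks of depth different from $j$ have the same joint law under both, so condition on them. This fixes the tokens of the $R^j$ nodes of depth $j$. Their blocks are independent and uniform under $\mu_b^{(j)}$. Under $\mu_b^{(j+1)}$ they are independent and uniform among the valid blocks, because the deeper blocks are independent of them.

By Lemma 4 and averaging, the two laws of the final state are at distance at most $\sqrt2R^{j/2}\theta/N$. Since $R\ge12$, the sum of these distances over $0\le j\le h$ is at most $\varepsilon=2R^{h/2}\theta/N$.

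For each $b$, the probability of answering $b$ under $\mu_b$ therefore exceeds that under the uniform distribution by at most $\varepsilon$. Under the uniform distribution, the probabilities of the two answers sum to at most 1. Averaging over $b$ proves the claim. ∎

**Proof of Theorem 1.** By Proposition 1, $N^2\le n\le N^{10}$ for large $h$. Proposition 2 then gives the first assertion.

For the second, choose $b$ uniformly, draw a word from $\mu_b$, and take a run from $q_0$ to $p_b$ that emits it. This run contains only uncontrollable events. A pattern that is correct at $p_b$ identifies $b$. Since $2^{n^{1/50}}\le e^\theta$ for $\theta=N^{1/5}$, Proposition 3 and (1) bound the probability of a correct pattern by
$$\tfrac12+N^{3/4+1/5-1+o(1)}\le\tfrac12+N^{-1/25}\le\tfrac12+n^{-1/250}$$
for large $h$. ∎

**Remark 1.** The proof also gives a statement about automata alone. The binary languages $W_0(0)$ and $W_0(1)$ have nondeterministic automata with at most $n$ states. They are separated exactly by a 1QCFA with $|S|d=2^{O(\log^5n)}$, while every probabilistic automaton separating them with bounded error has $2^{n^{\Omega(1)}}$ states.

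### 4.5 A safe supervisor smaller than the plant

If a very small probability of blocking is acceptable, the recursion can be omitted.

**Theorem 2.** *For infinitely many $n$ there is a control problem with $n$ plant states and six events, operating in cycles with one decision each, for which the following hold.*

1. *A quantum supervisor with $|S|d\le n$ never enables a forbidden event, and blocks with probability at most $\exp(-n^{1/10})$ in each cycle.*
2. *For a fixed distribution on the runs of the first cycle, every probabilistic supervisor with at most $2^{n^{1/25}}$ states decides correctly with probability at most $\frac12+o(1)$.*

**Proof.** Let $N$ be a large power of four, $k=\log N$, and $M=N^{3/2}$. In the plant of Section 4.2, replace $\mathrm{Gen}_0(b)$ by the generation of $M$ matching blocks, each valid for $(b,0^k)$. Then $N^{5/2}\le n=O(N^{9/2})$, so $n\le N^5$.

The supervisor performs the measurement (5) on every block. When the outcome has $v=0^k$, it records $a$, which equals $b$, and enables $c_a$. Until then it disables both controllable events. It erases the record at the end of the cycle. It has $O(N)$ classical states and $d=2N$, so $|S|d\le n$. The probability of obtaining no record is
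$$(1-1/N)^M\le e^{-\sqrt N}\le\exp(-n^{1/10}).$$

For the lower bound, choose $b$ uniformly and the valid blocks uniformly and independently. Fix the supervisor's random choices and apply Lemma 4 with $\theta=N^{1/5}$. For either value of $b$, the law of the final state is within $\sqrt2N^{-1/20}$ of its law on uniform input. The conclusion follows as in Proposition 3. ∎

## 5 Classical Simulation of Quantum Supervisors

### 5.1 Measure-once supervisors

We first show that the 1QFAC used in [8] cannot give the saving of Theorem 1. A *1QFAC supervisor* reads the whole observation sequence with deterministic classical transitions $\eta(s,\sigma)$ and unitaries $U_{s,\sigma}$. It has a cut-point $\lambda$ and a projector $\Pi_{s,c}$ for every classical state $s$ and controllable event $c$. In $(s,\psi)$ it enables $c$ if and only if $\|\Pi_{s,c}\psi\|^2>\lambda$. This convention covers exact, bounded-error and cut-point acceptance.

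Recurrence of unitaries was used in [8, 27] to limit the languages recognized by measure-once automata. Here it yields a simulation.

**Theorem 3.** *Let $G$ have $n$ states and let $H$ be recurrent. Suppose a 1QFAC supervisor with $\kappa$ classical states and any finite quantum dimension has a correct pattern after every $w\in K$. Then there is an exact deterministic supervisor with at most $\kappa n$ states.*

**Proof.** Form the product graph of $H$ and the classical part of the supervisor. An unobservable edge leaves $s$ unchanged and carries the identity matrix. An observable edge carries $U_{s,\sigma}$.

Choose a strongly connected component $C$ that is reachable from $(q_0,s_0)$ and has no outgoing edge. Since $H$ is recurrent, $C$ contains a vertex $(q_0,s_1)$. Fix a string of $K$ that reaches this vertex, and let $\psi_1$ be the resulting quantum state. For $p\in C$, let $O_p$ be the closure of the set of vectors obtained from $\psi_1$ along paths from $(q_0,s_1)$ to $p$.

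Let an edge $p\to p'$ of $C$ carry $U$, and let a return path carry $V$. Then $UO_p\subseteq O_{p'}$ and
$$VUO_p\subseteq VO_{p'}\subseteq O_p .$$
By Fact 1 these inclusions are equalities. Hence $UO_p=O_{p'}$.

The deterministic supervisor has as its states the pairs $(s,O_{(q,s)})$ with $(q,s)\in C$, and it starts in $(s_1,O_{(q_0,s_1)})$. On observing $\sigma$, it moves from $(s,O)$ to $(\eta(s,\sigma),U_{s,\sigma}O)$ if this is a state, and arbitrarily otherwise. It enables $c$ if some $\psi\in O$ has $\|\Pi_{s,c}\psi\|^2>\lambda$.

By induction, after a string of $K$ that leads to $q$, it is in a state $(s,O_{(q,s)})$. A dense subset of $O_{(q,s)}$ consists of vectors that the original supervisor holds, together with $s$, after strings of $K$ leading to $q$. If $c$ is required at $q$, these vectors exceed the cut-point. If $c$ is forbidden, none of them does, and neither does any limit of them. So the pattern is correct. ∎

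**Corollary 1.** *For the control problems of Theorem 1, every correct 1QFAC supervisor has more than $2^{n^{1/50}}/n$ classical states.*

### 5.2 General exact supervisors

The second part of the next theorem uses a halving argument in the style of Lovász and Saks [28]. Aaronson [29] proved a related simulation for bounded-error one-way protocols.

**Theorem 4.** *Let $G$ have $n$ states, and suppose $(G,H)$ has an exact quantum supervisor with $\kappa$ classical states and register $\mathbb C^d$.*

1. *There is an exact deterministic supervisor with at most $\kappa(n+1)^{d-1}$ states.*
2. *One can assign to each string of $P(K)$ one of at most $\kappa(n+1)^{\log d}$ messages so that, for every $ww'\in K$, the message of $P(w)$ and the string $P(w')$ determine a pattern correct at $\delta(q_0,ww')$.*

**Proof.** Let $V_{q,s}$ be the span of the vectors that occur together with $s$, with positive probability, after strings of $K$ leading to $q$. These spaces have two properties.

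- (a) If $V_{q,s}\ne0$, then $\pi(s)$ is correct at $q$.
- (b) Let $q\xrightarrow{\sigma}q'$ be a transition of $H$. If $\sigma$ is unobservable, then $V_{q,s}\subseteq V_{q',s}$. Otherwise $E_{s,\sigma,m}V_{q,s}\subseteq V_{q',\eta(s,\sigma,m)}$ for every $m$.

For $\psi\ne0$, put $Y_s(\psi)=\{q:\psi\in V_{q,s}\}$.

For the first assertion, let $Z$ be the intersection of the spaces $V_{q,s}$ that contain $\psi$. It determines $Y_s(\psi)=\{q:Z\subseteq V_{q,s}\}$. Being nonzero, $Z$ is an intersection of at most $d-1$ of these spaces. So there are at most $\kappa(n+1)^{d-1}$ pairs $(s,Y_s(\psi))$.

Take these pairs as states, with patterns $\pi(s)$, and start in $(s_0,Y_{s_0}(\psi_0))$. Fix a representative $\psi$ for each pair. On observing $\sigma$, use a fixed outcome $m$ with $E_{s,\sigma,m}\psi\ne0$, and move to the pair given by $\eta(s,\sigma,m)$ and $E_{s,\sigma,m}\psi$. By (b), the current plant state always belongs to the stored set. By (a), the pattern is correct.

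For the second assertion, choose a pair $(s,\psi)$ that can occur after $P(w)$, and start with $Z=\mathbb C^d$. While some $q\in Y_s(\psi)$ has $\dim(Z\cap V_{q,s})\le\frac12\dim Z$, record $q$ and replace $Z$ by $Z\cap V_{q,s}$. Since $\psi$ stays in $Z$, at most $\log d$ states are recorded. The message consists of $s$ and these states. It determines
$$Y=\{q:\dim(Z\cap V_{q,s})>\tfrac12\dim Z\},$$
which contains $\delta(q_0,w)$.

For any $q,q'\in Y$, the spaces $V_{q,s}$ and $V_{q',s}$ share a nonzero vector. Follow this vector along $P(w')$, choosing outcomes that keep it nonzero. By (a) and (b), one pattern is correct at all states reached in $H$ from $q$ or $q'$ with this observation. Hence no event is required at one state reached in this way from $Y$ and forbidden at another. Enabling the uncontrollable events and all events required at these states gives a correct pattern. ∎

**Remark 2.** Consider the problems of Theorem 1. By the first assertion, an exact supervisor with polylogarithmically many classical bits needs $d\ge n^{1/50-o(1)}$. So our number of qubits is optimal up to a constant factor. By the second assertion, any single history has a sufficient classical summary of $O(\log^5n)$ bits. Theorem 1 shows that no summaries this short can be updated event by event.

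## 6 Concluding Remarks

We have obtained three results. (1) On a family of partially observed plants, polylogarithmic quantum memory gives exact control for unlimited time, while classical memory must be polynomial in the number of plant states even with bounded error. (2) On a second family, a safe quantum supervisor that rarely blocks is smaller than the plant, while classical supervisors need $2^{n^{\Omega(1)}}$ states. (3) For recurrent specifications, measure-once supervisors cannot achieve such savings.

Two questions remain open. We do not know whether an *exact* supervisor with $|S|d$ polynomial in $n$ can replace classical supervisors with $2^{n^{\Omega(1)}}$ states. We also do not know whether the advantage occurs for plants arising in applications.
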